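# Observer Design for Visual SLAM from Bearings and Linear Velocity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Simultaneous Localisation and Mapping (VSLAM) asks for the pose of a camera and a map of static landmarks, given their bearings. This paper constructs a VSLAM observer that uses the bearings and the body-frame linear velocity, but no angular velocity or attitude measurement. It applies whenever the landmarks do not all lie on the union of a circle and its axis, as is the case for almost every map of four or more landmarks.

Suppose that the speed is bounded, the ranges are bounded above and away from zero, and every landmark shows persistent parallax. Then the estimate converges from every initial observer state, at any prescribed exponential rate, and tolerates small measurement errors. None of the bounds needs to be known. One fixed design, with cost linear in the number of landmarks, serves almost every map of four or more landmarks. Examples show that the geometric condition is necessary for these guarantees.

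## 1 Introduction

In Simultaneous Localisation and Mapping (SLAM), a robot estimates its own pose together with the positions of the landmarks around it. With a single camera, the robot measures the direction of each landmark and must infer its range from motion. Rotation and translation both move the image, but only translation carries information about range. Most observers for visual SLAM (VSLAM) therefore use a gyroscope to remove the effect of rotation.

The geometric approach to SLAM goes back to Barrau and Bonnabel [2] and to Mahony and Hamel [3], who introduced the quotient state space used here. Van Goor *et al.* [1, Theorem 5.1] designed a constant-gain VSLAM observer of linear complexity from bearings and both rigid-body velocities. They obtain almost semi-global asymptotic stability under persistent excitation and bounded ranges. Their correction depends on a lower range bound and on a compact set of initial errors, and no rate is given.

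Stronger conclusions are known when angular velocity or attitude is measured. Le Bras *et al.* [4], Hamel and Samson [5], and Lourenço *et al.* [6] obtain global exponential stability from linear time-varying models. Yi *et al.* [7, 8] need excitation only on a finite interval, provided that certain filters have prescribed initial values. The recent visual-inertial observers of Boughellaba *et al.* [9] and Bouazza *et al.* [10] replace linear velocity by acceleration and retain the gyroscope.

Less is known without a gyroscope. Dani *et al.* [11] estimate angular velocity by homography decomposition and pass it to a structure observer. The closest work to ours is that of Tahri *et al.* [12], who eliminate angular velocity by using rotation-invariant features on the sphere. They use an inverse-depth observer of the type in [13], whose convergence guarantee is local.

This paper shows that the angular velocity measurement in [1] can be dropped, subject to a sharp condition on the map. Call a map *critical* if it lies on the union of a circle and its axis. For every non-critical map, Theorem 5.2 gives an observer with the following properties.

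- Under bounded speed, two-sided range bounds and persistent parallax, it converges globally at a prescribed exponential rate and is robust to small measurement errors. Its only gain is that rate.
- When started from zero with exact measurements, it is exact as soon as every landmark has shown some parallax. This is the weakest possible excitation condition, even with a gyroscope.

The excitation hypothesis of [1] implies the second condition. Together with the other hypotheses of [1], it also implies the first when the linear velocity is uniformly continuous (Appendix A). The condition on the map is absent from [1], and Section 6 shows that it cannot be avoided. To our knowledge, neither the global result nor the characterisation of the admissible maps was known.

Several ingredients are borrowed. Rotation-invariant outputs come from [12]. The observation that a range is a known signal plus an unknown constant is used in [8]. Products of ranges are treated as new unknowns in range-aided navigation [14] and linear pose estimation [15], and Gramians with exponential forgetting are classical [16]. The main new step is Theorem 4.3, which shows that the resulting linear problem has no spurious solution along any path giving parallax to every landmark.

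Section 2 collects notation and background, and Section 3 states the problem. Section 4 develops the symmetry, the lift and the rigidity theorem. Section 5 presents the observer, and Section 6 proves sharpness. The contribution is theoretical, and no simulations or experiments are reported.

## 2 Preliminaries

A pose $P=(R,x)\in\mathbf{SE}(3)$ acts on points by $Pq=Rq+x$. We write $\Omega^\times v=\Omega\times v$, and $\Pi_y=I_3-yy^\top=-y^\times y^\times$ for $y\in\mathrm S^2$. For complex vectors, $u\cdot v=\sum_k u_kv_k$ is taken without conjugation.

We use two standard facts.

**(F1)** A surjective semialgebraic map has a semialgebraic section. A semialgebraic function on an interval is analytic and algebraic on some subinterval [17, 18].

**(F2)** Finitely many analytic, algebraic functions of $\tau$ on an interval generate a finite extension of $\mathbb C(\tau)$. This extension is the field of meromorphic functions on a compact connected Riemann surface. On such a surface, a meromorphic function without poles is constant [19].

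## 3 Problem Formulation

### 3.1 VSLAM State Space

A configuration consists of a pose $P=(R,x)$ and distinct landmarks $p_1,\dots,p_n\in\mathbb R^3\setminus\{x\}$. As in [1, 3], the configurations $(P,p_i)$ and $(S^{-1}P,S^{-1}p_i)$ are identified for every $S\in\mathbf{SE}(3)$. An equivalence class is determined by the ego-centric coordinates $q_i=P^{-1}p_i$, and these are the quantities to be estimated.

**Definition 3.1.** The *axis* of a circle is the line through its centre perpendicular to its plane. A finite set of points is *critical* if it is contained in the union of some circle and its axis.

**Lemma 3.2.**

1. No line contains all, or all but one, of the points of a non-critical set. In particular, such a set has at least four points.
2. Almost every set of four points, in space or in a given plane, is non-critical.
3. Every point of a non-critical set belongs to a non-critical subset of at most 20 points.

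*Proof.* If a line contains all the points but at most one, take it as the axis and rotate the remaining point about it. This proves (1).

For (2), count the points of a critical quadruple that lie on the axis. If there are none, the four points are concyclic. If there are one or two, some point is equidistant from two others. Otherwise, three points are collinear. Each case has measure zero.

For (3), note that a circle and its axis form the common zero set of polynomials of degree at most three, obtained by multiplying their defining equations. The polynomials of degree at most three form a space of dimension 20. Choose a subset, containing the given point, whose evaluation functionals form a basis for the span of those of the whole set. Any such polynomial vanishing on the subset vanishes on the whole set. Hence the subset is non-critical. ∎

### 3.2 VSLAM Kinematics

The kinematics are
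$$
\dot R=R\Omega^\times,\qquad \dot x=RV,\qquad \dot p_i=0. \tag{1}
$$
The linear velocity $V$ is measured, and is measurable and locally bounded as a function of time. The angular velocity $\Omega$ is an arbitrary locally integrable signal and is **not measured**.

### 3.3 System Output

Define the range, inertial bearing and measured bearing of landmark $i$ by
$$
r_i=\|p_i-x\|,\qquad b_i=\frac{p_i-x}{r_i},\qquad y_i=R^\top b_i .
$$
Thus $q_i=r_iy_i$. All the $y_i$ are assumed to be available at all times. The signals
$$
c_{ij}=y_i^\top y_j=b_i\cdot b_j,\qquad v_i=y_i^\top V=b_i\cdot\dot x
$$
are therefore known, and they do not depend on the attitude. Moreover,
$$
\dot r_i=-v_i . \tag{2}
$$
With $D_{ij}=\|p_i-p_j\|^2>0$, the law of cosines reads
$$
2r_ir_jc_{ij}=r_i^2+r_j^2-D_{ij}. \tag{3}
$$
The analysis also uses the following functions of $x$:
$$
a_{ij}:=(p_i-p_j)\cdot b_i=r_i-c_{ij}r_j=\frac{r_i^2-r_j^2+D_{ij}}{2r_i}. \tag{4}
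$$

**Assumption 3.3.** There are positive constants $\bar V,\underline r,\bar r,T,\mu$ such that, for each $i$, the bounds $\|V\|\le\bar V$ and $\underline r\le r_i\le\bar r$ hold at all times, and
$$
\max_{s\in[t-T,t]}\|b_i(s)-b_i(t)\|\ge\mu\qquad\text{for all }t\ge T. \tag{5}
$$

We call (5) *persistent parallax*. The observer uses none of these constants.

## 4 Symmetry and Rigidity of the Range Problem

Throughout this section we work with a set of landmarks indexed by $\mathcal A=\{1,\dots,m\}$, called a *cluster*.

### 4.1 Symmetry of the Range Space

Equation (2) is invariant under the translations $r\mapsto r+\theta$ of $\mathbb R^m$. These act linearly on products of distinct ranges.

Let $\mathbb W=\mathbb R^{2^m}$, with coordinates $w_J$ indexed by the subsets $J\subseteq\mathcal A$, and let $\mathbb W_0=\{w:w_\emptyset=0\}$. Define
$$
z(r)_J=\prod_{i\in J}r_i,\qquad (\Psi(\theta)w)_J=\sum_{J'\subseteq J}w_{J'}\prod_{i\in J\setminus J'}\theta_i .
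$$
For $i\ne j$ and $B\subseteq\mathcal A\setminus\{i,j\}$, define the *slice*
$$
w^{ij,B}=\big(w_B,\ w_{B\cup\{i\}},\ w_{B\cup\{j\}},\ w_{B\cup\{i,j\}}\big)\in\mathbb R^4 .
$$
For a single pair, $\Psi$ reduces to
$$
\Psi_{ij}(\theta)u=\big(u_1,\ u_2+\theta_iu_1,\ u_3+\theta_ju_1,\ u_4+\theta_ju_2+\theta_iu_3+\theta_i\theta_ju_1\big).
$$

**Lemma 4.1.** The map $\Psi$ is a linear action of $(\mathbb R^m,+)$ that preserves $w_\emptyset$ and satisfies $\Psi(\theta)z(r)=z(r+\theta)$. Every $(i,j)$-slice of $\Psi(\theta)w$ is a linear combination of the vectors $\Psi_{ij}(\theta)w^{ij,B}$.

*Proof.* Identify $\mathbb W$ with $(\mathbb R^2)^{\otimes m}$. Then $z(r)=\bigotimes_i(1,r_i)$ and $\Psi(\theta)=\bigotimes_i\begin{pmatrix}1&0\\ \theta_i&1\end{pmatrix}$, which gives the first statement. The factors $i$ and $j$ act within each slice, and the remaining factors form linear combinations of slices. ∎

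### 4.2 Lift of the Range Kinematics

For a pair of landmarks, let $\zeta_{ij}=(1,\ r_i,\ r_j,\ r_ir_j,\ q_i^\top q_j)\in\mathbb R^5$. Define
$$
N(\alpha,\beta)=\begin{pmatrix}0&0&0&0&0\\ \alpha&0&0&0&0\\ \beta&0&0&0&0\\ 0&\beta&\alpha&0&0\\ 0&\alpha&\beta&0&0\end{pmatrix},\qquad
h(c)=\begin{pmatrix}0\\0\\0\\-c\\1\end{pmatrix},
$$
and let $L(c):\mathbb R^4\to\mathbb R^5$ be the map $u\mapsto(u,cu_4)$. Abbreviate $N_{ij}=N(v_i,v_j)$, $h_{ij}=h(c_{ij})$ and $L_{ij}=L(c_{ij})$.

The derivative of $q_i^\top q_j=(p_i-x)\cdot(p_j-x)$ is $-v_ir_i-v_jr_j$. Hence
$$
\dot\zeta_{ij}=-N_{ij}\zeta_{ij},\qquad h_{ij}^\top\zeta_{ij}=0,\qquad \zeta_{ij}=L_{ij}(1,r_i,r_j,r_ir_j). \tag{6}
$$
The matrices $N(\alpha,\beta)$ commute with one another and have zero cube. The transition matrix of (6) from time $t$ to time $s$ is therefore
$$
\Phi_{ij}(s,t)=\exp N\Big(\int_s^tv_i,\int_s^tv_j\Big)=\exp N\big(r_i(s)-r_i(t),\ r_j(s)-r_j(t)\big). \tag{7}
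$$
For $u\in\mathbb R^4$, define a function of the robot position by
$$
F_{ij}[u]=u_2a_{ij}+u_3a_{ji}-u_4c_{ij}.
$$

**Lemma 4.2.** Let $u\in\mathbb R^4$ and $\tilde u=\Psi_{ij}(-r(t))u$. Then
$$
h_{ij}(s)^\top\Phi_{ij}(s,t)L_{ij}(t)u=F_{ij}[\tilde u](x(s))-F_{ij}[\tilde u](x(t)).
$$

*Proof.* If $\tilde u=(1,0,0,0)$, both sides vanish by (6). By linearity, it remains to treat $\tilde u=(0,\alpha,\beta,\gamma)$. Put
$$
\eta(s)=\big(0,\ \alpha,\ \beta,\ \gamma+\alpha r_j(s)+\beta r_i(s),\ \alpha r_i(s)+\beta r_j(s)-F_{ij}[\tilde u](x(t))\big).
$$
By (2), $\dot\eta=-N_{ij}\eta$. By (4), $h_{ij}(s)^\top\eta(s)$ equals the right-hand side of the claim. This vanishes at $s=t$, and the first four entries of $\eta(t)$ form $u$. Thus $\eta(t)=L_{ij}(t)u$, and the claim follows. ∎

### 4.3 Rigidity of Non-Critical Clusters

**Theorem 4.3.** Let $\{p_1,\dots,p_m\}$ be non-critical. Consider a continuous path avoiding these points, along which no $b_i$ is constant. If $w\in\mathbb W_0$ and every function $F_{ij}[w^{ij,B}]$ is constant along the path, then $w=0$.

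*Proof.* We first replace the path by an algebraic arc and extend that arc to a compact Riemann surface. We then locate the poles of the ranges and bearings. The argument divides according to the size of a smallest subset on which $w$ is non-zero.

Suppose that $w\ne0$. Choose $J$ of least cardinality with $w_J\ne0$, and relabel so that $1\in J$.

**Step 1: an algebraic arc.** Let $Z$ be the set of positions at which all the functions $F_{ij}[w^{ij,B}]$ take the same values as on the path. This set is semialgebraic, and the values on $Z$ of some coordinate of $b_1$ include an interval. By (F1), $Z$ contains an analytic, algebraic arc $x(\tau)$ on which that coordinate equals $\tau$. In particular, $b_1$ is not constant on the arc.

By (F2), we may regard $x,r_i,b_i,c_{ij},a_{ij}$ as meromorphic on a compact connected Riemann surface $\Sigma$. Rational identities between them hold on $\Sigma$ exactly when they hold on the arc. From now on, "constant" refers to the arc. Call a point of $\Sigma$ *affine* if $x$ has no pole there. Non-affine points exist because $x$ is not constant.

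Observe that $c_{1j}\not\equiv\pm1$ for $j\neq1$. Otherwise the arc would lie on the line $p_1p_j$, and $b_1$ would be constant.

**Step 2: three tools.** A *relation on $(i,j)$* is a real triple $(\alpha,\beta,\gamma)$ for which $\alpha a_{ij}+\beta a_{ji}-\gamma c_{ij}$ is constant. The last three entries of each slice of $w$ form a relation.

**(A)** *Suppose that $p_i,p_j,p_k$ are not collinear. Wherever $a_{ij}$ and $a_{ik}$ are finite, so is $b_i$. Wherever $r_i,r_j,r_k$ are finite, so are $x$ and all the ranges.*

Indeed, $a_{ij}$ and $a_{ik}$ determine linearly the components of $b_i$ parallel to the plane of the three points. The identity $b_i\cdot b_i=1$ then gives the square of the normal component. Likewise, the differences of squared ranges give two components of $x$, and $r_i^2$ gives the square of the remaining component of $x-p_i$.

**(B)** *Suppose that $(i,j)$ has a relation with $\alpha\ne0$. Then every pole of $r_j$ is a pole of $r_i$. At such a point, $r_j/r_i$ has a finite, non-zero, real value, and $c_{ij}$ is finite.*

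By (4), the relation can be written, for some real constant $\delta$, as
$$
c_{ij}\,(\beta r_i+\alpha r_j+\gamma)=\alpha r_i+\beta r_j+\delta. \tag{8}
$$
Substituting (3) gives
$$
(r_j^2-r_i^2)(\alpha r_j-\beta r_i)+\gamma(r_i^2+r_j^2)-2\delta r_ir_j-D_{ij}(\beta r_i+\alpha r_j+\gamma)=0. \tag{9}
$$
This equation has total degree three and contains the term $\alpha r_j^3$. Hence $|r_j|\le C(1+|r_i|)$ for some constant $C$.

At a pole of $r_i$, the cubic terms show that $r_j/r_i$ tends to $1$, $-1$ or $\beta/\alpha$. If the limit is zero, then $\beta=0$, and dividing (9) by $r_i^2$ gives $r_j\to\gamma/\alpha$. The limit is therefore non-zero at a pole of $r_j$. Finiteness of $c_{ij}$ follows from (3).

**(C)** *If $r_i$ is not constant and $c_{ij}\not\equiv\pm1$, then any two relations on $(i,j)$ are linearly dependent.*

Restrict to a subarc on which the triangle $p_ip_jx$ is non-degenerate. The cosines of its angles are $X_1=a_{ij}/\sqrt{D_{ij}}$, $X_2=a_{ji}/\sqrt{D_{ij}}$ and $X_3=c_{ij}$. They lie in $(-1,1)$ and satisfy
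$$
X_1^2+X_2^2+X_3^2+2X_1X_2X_3=1.
$$
They are not all constant, since they determine $r_i$. Two independent relations would confine them to a line, which would then lie entirely in this cubic surface. For the cubic term along the line to vanish, some $X_k$ must be constant on it, with value in $(-1,1)$. The corresponding plane section of the surface is an ellipse and contains no line. This proves (C).

**Step 3: the case $|J|\ge2$.** We show that the cluster is critical. Relabel so that $2\in J$.

For distinct $i,j\in J$, minimality of $J$ shows that the slice with $B=J\setminus\{i,j\}$ gives the relation $(0,0,w_J)$. Thus $c_{ij}$ is constant. By (3), the ranges indexed by $J$ all have the same poles. At any such pole, $\rho_i=\lim r_i/r_1$ satisfies
$$
\rho_i^2-2c_{1i}\rho_i+1=0 .
$$
Hence $\rho_i\ne0$, and $\rho_2$ is not real because $|c_{12}|<1$.

For $i\in J$ and $j\notin J$, the slice with $B=J\setminus\{i\}$ gives a relation with $\alpha=w_J\ne0$. At a pole of $r_j$, (B) would make both $r_j/r_1$ and $r_j/r_2$ real and non-zero, contradicting $\rho_2\notin\mathbb R$. So $r_j$ is a positive constant for each $j\notin J$. By (A), the ranges indexed by $J$ must then have a pole.

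It follows that (9) is a polynomial identity in the non-constant function $r_i$. Its coefficients of degree three, two and zero give, in turn, $\beta=0$, $\gamma=\alpha r_j$ and $2\alpha r_j(r_j^2-D_{ij})=0$. Therefore
$$
\|p_j-p_i\|=\|p_j-x(\tau)\|\qquad(i\in J,\ j\notin J). \tag{10}
$$

Choose $\tau_0$ with $r_1'(\tau_0)\ne0$, and let $u_i=b_i(\tau_0)\in\mathbb R^3$. Since the cosines within $J$ are constant,
$$
(r_iu_i-r_ju_j)\cdot(r_iu_i-r_ju_j)=D_{ij}\qquad(i\ne j\text{ in }J). \tag{11}
$$
Divide by $r_1^2$ and evaluate at a pole. The dot product then vanishes on the span of the vectors $\rho_iu_i-u_1$, $i\in J$. A subspace of $\mathbb C^3$ with this property has dimension at most one. Since $\rho_2u_2-u_1\ne0$ and $\rho_i\ne0$, every $u_i$ with $i\in J$ lies in the plane spanned by $u_1$ and $u_2$.

By (11), the points $r_i(\tau)u_i$ move rigidly within this plane. Their velocities at $\tau_0$ are $r_i'(\tau_0)u_i$. This velocity field is not a translation, because $r_1'(\tau_0)\ne0$ and $u_1,u_2$ are independent. It is thus a rotation about some point $o$, and $r_i(\tau_0)u_i-o$ is perpendicular to $u_i$.

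Consequently, each point $p_i-x(\tau_0)=r_i(\tau_0)u_i$ lies on the circle in this plane with diameter $[0,o]$. So $x(\tau_0)$ and the landmarks indexed by $J$ are at least three distinct points of one circle. By (10), all the other landmarks lie on its axis. The cluster is critical, a contradiction.

**Step 4: structure in the case $|J|=1$.** Scale $w$ so that $w_{\{1\}}=1$. Put $\theta_j=w_{\{j\}}$ and, for $j\neq1$, $\nu_j=w_{\{1,j\}}$. Then $(1,\theta_j,\nu_j)$ is a relation on $(1,j)$. By (A) and (B), $r_1$ has a pole at every non-affine point, so (C) applies to $(1,j)$.

For distinct $j,k\ne1$, the slice $w^{1j,\{k\}}$ must therefore give the relation $\nu_k(1,\theta_j,\nu_j)$. Exchanging $j$ and $k$, we obtain
$$
w_{\{j,k\}}=\theta_j\nu_k=\theta_k\nu_j,\qquad w_{\{1,j,k\}}=\nu_j\nu_k . \tag{12}
$$
The slices with $B=\emptyset$ and $B=\{1\}$ now show that
$$
(\theta_j,\theta_k,\theta_j\nu_k)\quad\text{and}\quad(\nu_j,\nu_k,\nu_j\nu_k)\quad\text{are relations on }(j,k). \tag{13}
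$$
We record a consequence.

**(D)** *If $a_{1j}$ is not constant, then $(\theta_j,\nu_j)\ne0$, and $r_j$ has a pole at every non-affine point.*

The first assertion follows from the relation $(1,\theta_j,\nu_j)$. By (13) and (B), wherever $r_j$ is finite, so is every $r_k$ with $k\ne1$. These landmarks are not collinear by Lemma 3.2(1), so (A) shows that such a point is affine.

**Step 5: $b_1$ is finite at every affine point.** Suppose instead that $b_1$ has a pole at an affine point $\sigma$. Then $r_1(\sigma)=0$. By (A), the landmarks $p_j$ for which $a_{1j}(\sigma)$ is finite lie on one line through $p_1$. Lemma 3.2(1) therefore gives distinct $j,k\ne1$ such that $a_{1j}$ and $a_{1k}$ both have poles at $\sigma$.

By (4), $c_{1j}$ and $c_{1k}$ also have poles there, and (8) gives
$$
r_j(\sigma)=-\nu_j,\qquad r_k(\sigma)=-\nu_k . \tag{14}
$$
The vectors $(\theta_j,\nu_j)$ and $(\theta_k,\nu_k)$ are non-zero by (D) and proportional by (12). Hence $\nu_j$ and $\nu_k$ are both zero or both non-zero.

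Suppose that both are zero. Then $r_1,r_j,r_k$ vanish at $\sigma$, and $\theta_1,\theta_j,\theta_k$ are non-zero. For distinct $i,l\in\{1,j,k\}$, the function $\theta_ia_{il}+\theta_la_{li}$ is constant, and (4) gives $a_{il}\sim D_{il}/(2r_i)$ at $\sigma$. Thus
$$
\frac{\theta_i/r_i}{\theta_l/r_l}\longrightarrow-1 .
$$
Multiplying over the pairs $(1,j),(j,k),(k,1)$ gives $1=-1$, a contradiction.

Suppose that both are non-zero, and set
$$
d=(r_j+\nu_j)b_j-(r_k+\nu_k)b_k=p_j-p_k+\nu_jb_j-\nu_kb_k .
$$
By (13), the function
$$
d\cdot d=D_{jk}+\nu_j^2+\nu_k^2+2(\nu_ja_{jk}+\nu_ka_{kj}-\nu_j\nu_kc_{jk})
$$
is constant. By (14), $b_j$ and $b_k$ are finite at $\sigma$, and $d(\sigma)=0$. Hence $d\cdot d\equiv0$, and so $d=0$ on the real arc.

By (D), $r_j+\nu_j\not\equiv0$, so $b_j$ and $b_k$ are parallel. The arc thus lies on the line $p_jp_k$, and $b_j$ is a real constant vector. Then $x(\sigma)=p_j+\nu_jb_j$ is a real point of that line, and $r_1(\sigma)=0$ forces $x(\sigma)=p_1$. The arc therefore lies on a line through $p_1$, which makes $b_1$ constant. This contradiction completes the step.

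Steps 4 and 5 used only two properties of the index 1: that $w_{\{1\}}\ne0$ and that $b_1$ is not constant. A constant bearing has no poles. Hence $b_j$ is finite at all affine points for every $j$ with $\theta_j\ne0$.

**Step 6: conclusion of the case $|J|=1$.** By (A), some $a_{1j}$ is not constant. We claim that $c_{1j}$ has no pole. At non-affine points this follows from (D) and (B). At affine points there are two possibilities.

- If $\theta_j\ne0$, then $c_{1j}=b_1\cdot b_j$ is finite by Step 5.
- If $\theta_j=0$, then $\nu_j\ne0$, and $\nu_jc_{1j}$ differs by a constant from $a_{1j}$, which is finite by Step 5.

So $c_{1j}$ is constant. Both $(0,0,1)$ and $(1,\theta_j,\nu_j)$ are then relations on $(1,j)$, contradicting (C). ∎

## 5 Observer Design

Cover the $n$ landmarks by non-critical clusters. This is possible exactly when the map is non-critical, since the whole map can serve as one cluster. The observer state consists of one quadratic form for each pair of landmarks sharing a cluster. The estimate is obtained from these forms by linear least squares.

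### 5.1 Lifted Observer Kinematics

Fix a gain $\lambda>0$. For each pair $i<j$ in a common cluster, let the symmetric $5\times5$ matrix $G_{ij}$ evolve by
$$
\dot G_{ij}=-\lambda G_{ij}+N_{ij}^\top G_{ij}+G_{ij}N_{ij}+h_{ij}h_{ij}^\top,\qquad G_{ij}(0)\succeq0. \tag{15}
$$
This equation is linear and involves only $v_i$, $v_j$ and $c_{ij}$. Its solution is
$$
G_{ij}(t)=e^{-\lambda t}\Phi_{ij}(0,t)^\top G_{ij}(0)\Phi_{ij}(0,t)+G_{ij}^\circ(t), \tag{16}
$$
where
$$
G_{ij}^\circ(t)=\int_0^te^{-\lambda(t-s)}\Phi_{ij}(s,t)^\top h_{ij}(s)h_{ij}(s)^\top\Phi_{ij}(s,t)\,\mathrm ds .
$$
For each cluster, define the symmetric matrix $H\succeq0$ by
$$
w^\top Hw=\sum_{i<j}\ \sum_{B}\big(L_{ij}w^{ij,B}\big)^\top G_{ij}\big(L_{ij}w^{ij,B}\big). \tag{17}
$$
Let $H^\circ$ be defined in the same way from the $G^\circ_{ij}$. By (16), $H\succeq H^\circ$.

**Lemma 5.1.** For a non-critical cluster, the following hold.

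1. $H^\circ(t)z(r(t))=0$.
2. If no $b_i$ in the cluster is constant on $[0,t]$, then $H^\circ(t)$ is positive definite on $\mathbb W_0$.
3. Under Assumption 3.3, there is $\kappa>0$ such that $w^\top H^\circ(t)w\ge\kappa\|w\|^2$ for all $w\in\mathbb W_0$ and $t\ge T$. It depends only on the landmarks, $\lambda$ and the constants in that assumption.

*Proof.* Each $(i,j)$-slice of $z(r)$ is a multiple of $(1,r_i,r_j,r_ir_j)$, and (6) gives $G^\circ_{ij}\zeta_{ij}=0$. This proves (1).

By Lemma 4.2, with $f_{ij,B}=F_{ij}[\Psi_{ij}(-r(t))w^{ij,B}]$,
$$
w^\top H^\circ(t)w=\sum_{i<j}\sum_B\int_0^te^{-\lambda(t-s)}\big(f_{ij,B}(x(s))-f_{ij,B}(x(t))\big)^2\,\mathrm ds. \tag{18}
$$
If this vanishes for some $w\in\mathbb W_0$, then every $f_{ij,B}$ is constant along the path. By Lemma 4.1, $\Psi(-r(t))w$ satisfies the hypotheses of Theorem 4.3. Hence $w=0$, which proves (2).

For (3), consider all $\bar V$-Lipschitz paths on $[0,T]$ that satisfy the range bounds and satisfy (5) at $t=T$. By the Arzelà–Ascoli theorem, they form a compact set in the uniform topology. The right-hand side of (18) at $t=T$ is continuous in the path and in $w$. By (2), it is positive for unit vectors $w\in\mathbb W_0$, so it has a positive minimum $\kappa$. For general $t\ge T$, retain only the integral over $[t-T,t]$ in (18). ∎

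### 5.2 Landmark Observer

For each cluster, define
$$
\hat z=\operatorname*{argmin}_{w_\emptyset=1}\ w^\top Hw,\qquad \hat r_i=\hat z_{\{i\}},\qquad \hat q_i=\hat r_iy_i . \tag{19}
$$
A minimiser exists because $H\succeq0$. If there are several, take the one of least norm. A landmark that belongs to several clusters may take its estimate from any of them. The intrinsic error of the observer is $e_{ij}=G_{ij}\zeta_{ij}$, and we write $\|e\|=\max_{ij}\|e_{ij}\|$.

**Theorem 5.2.** Consider the system (1), with the landmarks covered by non-critical clusters. Run the observer (15), (17), (19) with any $\lambda>0$ and any initial matrices $G_{ij}(0)\succeq0$.

**(i) Global exponential convergence.** Under Assumption 3.3 and with exact measurements,
$$
\|e(t)\|\le Ce^{-\lambda(t-s)}\|e(s)\|\qquad(t\ge s\ge0),
$$
and
$$
\max_i\|\hat q_i(t)-q_i(t)\|\le Ce^{-\lambda t}\|e(0)\|\qquad(t\ge T).
$$

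**(ii) Robustness.** Under Assumption 3.3, suppose that the observer receives measurable signals $\tilde y_i\in\mathrm S^2$ and $\tilde V$ that stay within $\varepsilon\le\varepsilon_0$ of $y_i$ and $V$. Then, with $g_0=\max_{ij}\|G_{ij}(0)\|$,
$$
\max_i\|\hat q_i(t)-q_i(t)\|\le C\big(\varepsilon+g_0(1+\varepsilon t)^4e^{-\lambda t}\big)\qquad(t\ge T).
$$

**(iii) Exactness under minimal excitation.** Suppose that the measurements are exact and every $G_{ij}(0)=0$. If no $b_i$ is constant on $[0,t_*]$, then $\hat q_i(t)=q_i(t)$ for all $i$ and all $t\ge t_*$. Assumption 3.3 is not needed.

The positive constants $C$ and $\varepsilon_0$ depend only on the map, the clusters, $\lambda$ and the constants in Assumption 3.3. They do not depend on $\Omega$ or on the initial observer state.

*Proof.* We first derive an identity for the least-squares error. Lemma 5.1 bounds one side of it from below. The three claims then follow from different bounds on the other side. The value of $C$ may change from line to line.

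Fix a cluster. Write $z=z(r(t))$ and $d=\hat z-z\in\mathbb W_0$. Optimality in (19) gives $d^\top H\hat z=0$, and hence
$$
d^\top Hd=-d^\top Hz. \tag{20}
$$

(i) By (6) and (15),
$$
\dot e_{ij}=-\lambda e_{ij}+N_{ij}^\top e_{ij},\qquad\text{so}\qquad e_{ij}(t)=e^{-\lambda(t-s)}\Phi_{ij}(s,t)^\top e_{ij}(s).
$$
By (7) and the range bounds, $\Phi_{ij}$ is bounded uniformly in both arguments. This proves the first estimate. Next, (6) and (17) give
$$
d^\top Hz=\sum_{i<j}\sum_Bz_B\,\big(L_{ij}d^{ij,B}\big)^\top e_{ij}.
$$
For $t\ge T$, combining (20), $H\succeq H^\circ$ and Lemma 5.1(3) yields
$$
\kappa\|d\|^2\le d^\top Hd\le C\|d\|\,\|e(t)\|. \tag{21}
$$
Since $\|\hat q_i-q_i\|=|d_{\{i\}}|$, the second estimate follows.

(ii) Take $\varepsilon_0\le1$, and mark perturbed quantities with a tilde. Then $|\tilde c_{ij}-c_{ij}|\le2\varepsilon$ and $|\tilde v_i-v_i|\le(\bar V+1)\varepsilon$. Formula (16) holds with $\tilde h_{ij}$ and
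$$
\tilde\Phi_{ij}(s,t)=\Phi_{ij}(s,t)\exp N\Big(\int_s^t(\tilde v_i-v_i),\int_s^t(\tilde v_j-v_j)\Big).
$$
Because $N^3=0$, for $s\le t$ we have
$$
\|\tilde\Phi_{ij}(s,t)\|\le C\big(1+\varepsilon(t-s)\big)^2,\qquad
\|\tilde\Phi_{ij}(s,t)-\Phi_{ij}(s,t)\|\le C\varepsilon(1+t-s)^2 .
$$
The integral term in (16) is therefore bounded, and it differs from $G^\circ_{ij}$ by at most $C\varepsilon\int_0^\infty e^{-\lambda\tau}(1+\tau)^4\,\mathrm d\tau$. The matrix computed by the observer thus has the form $H=H^\circ+H_1+H_2$, where
$$
\|H_1\|\le C\varepsilon,\qquad H_2\succeq0,\qquad\|H_2\|\le Cg_0(1+\varepsilon t)^4e^{-\lambda t}.
$$
Choose $\varepsilon_0$ so that $\|H_1\|\le\kappa/2$. For $t\ge T$, (20) and Lemma 5.1 give
$$
\tfrac\kappa2\|d\|^2\le\big(\|H_1\|+\|H_2\|\big)\|z\|\,\|d\|.
$$
The claim follows because $z$ is bounded and $\|\hat q_i-q_i\|\le\|d\|+\bar r\varepsilon$.

(iii) Here $H=H^\circ$. The right-hand side of (20) vanishes by Lemma 5.1(1), so $d=0$ by Lemma 5.1(2). ∎

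The excitation condition in (iii) is necessary for any estimator. If $b_i$ is constant, then moving $p_i$ further along the direction $b_i$ changes none of the signals $y$, $V$ and $\Omega$.

An initial guess of the map can be encoded in the observer state. This gives a stability estimate directly in terms of the range error.

**Corollary 5.3.** In the setting of Theorem 5.2(i), let $r^\circ\in\mathbb R^n$. Take $G_{ij}(0)$ to be the orthogonal projector whose kernel is spanned by $\zeta_{ij}^\circ=L_{ij}(0)(1,r_i^\circ,r_j^\circ,r_i^\circ r_j^\circ)$. Then $\hat r(0)=r^\circ$, the estimate is continuous, and
$$
\|\hat r(t)-r(t)\|\le C'e^{-\lambda t}\|r^\circ-r(0)\|\qquad(t\ge0),
$$
where $C'$ is uniform over $r^\circ$ in any bounded set.

*Proof.* The map $\Phi_{ij}(0,t)L_{ij}(t)$ is injective and preserves the first coordinate. By (16), any non-zero slice with first entry zero therefore contributes a positive term to (17).

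Every non-zero $w\in\mathbb W_0$ has such a slice: take a minimal $J$ with $w_J\ne0$, a pair $\{i,j\}$ meeting $J$, and $B=J\setminus\{i,j\}$. So $H(t)$ is positive definite on $\mathbb W_0$ for all $t\ge0$, and the minimiser is unique and continuous. At $t=0$ it is $z(r^\circ)$, which has zero cost.

By compactness, (21) extends to $[0,T]$ with a smaller $\kappa$, uniformly for bounded $r^\circ$. Finally, $\|e_{ij}(0)\|\le\|\zeta_{ij}(0)-\zeta^\circ_{ij}\|$, and for bounded $r^\circ$ this is at most a constant times $\|r^\circ-r(0)\|$. ∎

By Lemma 3.2(2), for almost every map with $n\ge4$, any covering by $\lceil n/4\rceil$ clusters of four landmarks is admissible. Each cluster then needs six symmetric $5\times5$ matrices and one linear solve of size 15. Memory and computation are linear in $n$, as in [1], although the constant is larger. By Lemma 3.2(3), linear cost is attainable for every non-critical map, but for exceptional maps the choice of clusters depends on the geometry.

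### 5.3 Total Space Representative

The ego-centric estimates also determine a pose and a map in a fixed frame. For non-collinear $u_1,u_2,u_3\in\mathbb R^3$, let $\mathcal F(u_1,u_2,u_3)\in\mathbf{SE}(3)$ be the right-handed frame with origin $u_1$ whose first two axes are obtained from $u_2-u_1$ and $u_3-u_1$ by Gram–Schmidt.

**Proposition 5.4.** In the setting of Theorem 5.2(i), label the landmarks so that $p_1,p_2,p_3$ are not collinear, and let $S=\mathcal F(p_1,p_2,p_3)$. Then
$$
\hat P=\mathcal F(\hat q_1,\hat q_2,\hat q_3)^{-1},\qquad\hat p_i=\hat P\hat q_i
$$
are defined for all large $t$. They differ from $S^{-1}P$ and $S^{-1}p_i$ by $O(e^{-\lambda t})$.

*Proof.* The map $\mathcal F$ is equivariant under rigid motions, so $\mathcal F(q_1,q_2,q_3)^{-1}=S^{-1}P$. The triple $(q_1,q_2,q_3)$ is bounded and is always congruent to the same non-degenerate triangle. It therefore stays in a compact set near which the formulas are smooth. Now apply Theorem 5.2(i). ∎

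## 6 Sharpness Results

We now show that the condition on the map comes from the problem and not from the design. Primes denote the variables of a second system.

**Proposition 6.1.**

1. Every critical map admits a smooth periodic motion satisfying Assumption 3.3 with the following property. For each $\varepsilon>0$, there are a second motion and a non-empty open set of maps, all satisfying Assumption 3.3, such that at all times
$$
V'=V,\qquad\|y_i'-y_i\|<\varepsilon,\qquad r_i'>\tfrac32r_i .
$$
2. Every map with $n\le3$ admits a smooth periodic motion satisfying Assumption 3.3 whose signals $(y,V)$ coincide with those of a second such system. The two systems differ in some range by an amount bounded away from zero.

*Proof.* Any smooth periodic motion that avoids the landmarks and does not lie on a line satisfies Assumption 3.3. All the motions below are of this kind.

(1) Let the circle have radius $\varrho$, centre $0$ and axis $\mathbb R\mathbf e_3$. Let $Q(\phi)$ be the rotation by $\phi$ about $\mathbf e_3$. Choose $\mathbf e_1$ and a small $\phi_0>0$ so that the arc $\{\varrho Q(\phi)\mathbf e_1:|\phi|\le\phi_0\}$ contains no landmark. With $\phi=\phi_0\sin t$, set
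$$
x=\varrho Q(\phi)\mathbf e_1,\quad R=Q(\phi/2),\qquad x'=2\varrho Q(\phi/2)\mathbf e_1,\quad R'=I_3 .
$$
Both motions have body-frame velocity $\varrho\dot\phi\,Q(\phi/2)\mathbf e_2$.

For a landmark on the axis, put $p_i'=2p_i$. Then $q_i'=2q_i$. For a landmark $p_i=\varrho Q(\psi_i)\mathbf e_1$ on the circle, with $\phi_0<\psi_i<2\pi-\phi_0$, one has
$$
q_i=2\varrho\sin\Big(\frac{\psi_i-\phi}{2}\Big)\,Q(\psi_i/2)\mathbf e_2 .
$$
So $y_i$ is constant. Put $p_i'=\ell y_i$. As $\ell\to\infty$, we have $y_i'\to y_i$ and $r_i'\to\infty$ uniformly in time. The required inequalities hold for large $\ell$, and they persist under small perturbations of the second map.

(2) If the landmarks are collinear, place them all on the axis in the construction above. Otherwise $n=3$, and we choose coordinates with $p_2=-f\mathbf e_1$ and $p_3=f\mathbf e_1$. For $0<a<f$, define
$$
\langle u,u'\rangle=\frac{u_1u_1'}{a^2}-\frac{u_2u_2'+u_3u_3'}{f^2-a^2}.
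$$
The surface $\langle x,x\rangle=1$ is the hyperboloid $|r_2-r_3|=2a$, and its normal is $b_2-b_3\neq0$.

For $a$ close to $f$, the number $s=\langle p_1,p_1\rangle$ is negative. The points of the hyperboloid with $\langle x,p_1\rangle=1$ are then $x=p_1/s+\xi$, where $\langle\xi,p_1\rangle=0$ and $\langle\xi,\xi\rangle=1-1/s>0$. They form a hyperbola, since the form has signature $(1,1)$ on the plane $\langle\xi,p_1\rangle=0$. Let the robot oscillate along an arc of this hyperbola with $R=I_3$.

The tangent plane of the hyperboloid at $x$ contains $p_1$. The linear reflection $M$ with normal $b_2-b_3$ therefore fixes $b_1$ and $\dot x$, and it exchanges $b_2$ and $b_3$. Define
$$
x'=-x,\qquad R'=-M\in\mathbf{SO}(3),\qquad(p_1',p_2',p_3')=(-p_1,-p_3,-p_2).
$$
Then $V'=M\dot x=V$ and $(y_1',y_2',y_3')=(Mb_1,Mb_3,Mb_2)=(y_1,y_2,y_3)$. However, $|r_2'-r_2|=2a$. ∎

By part (2), no estimator driven by $(y,V)$ converges for all systems satisfying Assumption 3.3 when $n\le3$.

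For general $n$, consider any such estimator that converges under Assumption 3.3 for almost every map. Give it the exact data of one of the second systems in part (1) for which it converges. These are also $\varepsilon$-accurate data for the critical map, yet the estimates approach ranges that are at least 50% too large. Since $\varepsilon$ is arbitrary, the robustness in Theorem 5.2(ii) cannot be extended to any critical map.

## 7 Conclusion

For landmarks that do not all lie on a circle and its axis, bearings and body-frame linear velocity suffice for VSLAM. Under bounded speed, two-sided range bounds and persistent parallax, the proposed observer converges globally and robustly at a prescribed exponential rate. Four landmarks in general position are enough, and three are not. The analysis assumes that the landmarks stay visible and that the linear velocity is measured. Relaxing these assumptions, and evaluating the numerical conditioning of the observer, are left for future work.

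## Appendix A: Excitation Conditions

The excitation condition of [1, Theorem 5.1] requires constants $T_0,\mu_0>0$ such that
$$
\frac1{T_0}\int_t^{t+T_0}\|\Pi_{y_i}V\|\,\mathrm ds\ge\mu_0\qquad\text{for all }i\text{ and }t. \tag{22}
$$

**Lemma A.1.**

1. Condition (22) implies that no $b_i$ is constant on $[0,T_0]$.
2. Suppose also that $\Omega$ and $V$ are bounded, that $0<\underline r\le r_i\le\bar r$, and that $V$ is uniformly continuous. Then Assumption 3.3 holds.
3. The condition $\frac1T\int_{t-T}^t\Pi_{b_i}\,\mathrm ds\succeq\mu^2I_3$ for all $t\geq T$, customary for linear time-varying designs, implies (5).

*Proof.* We have $\dot b_i=-R\,\Pi_{y_i}V/r_i$, which gives (1).

Under the hypotheses of (2), $\dot b_i$ is uniformly continuous. Choose $\tau>0$ so that it varies by at most $\mu_0/(2\bar r)$ on intervals of length $\tau$. Each interval of length $T_0$ contains a time $s$ with $\|\dot b_i(s)\|\ge\mu_0/\bar r$. Then $\|b_i(s+\tau)-b_i(s)\|\ge\tau\mu_0/(2\bar r)$. Hence (5) holds with $T=T_0+\tau$ and $\mu=\tau\mu_0/(4\bar r)$.

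Part (3) follows from $b_i(t)^\top\Pi_{b_i(s)}b_i(t)\le\|b_i(s)-b_i(t)\|^2$. ∎

Uniform continuity of $V$ is not among the stated hypotheses of [1], although the use of Barbalat's lemma on the bearing error there calls for regularity of this kind. Theorem 5.2(iii) does not require it.

## References

[1] P. van Goor, R. Mahony, T. Hamel and J. Trumpf. Constructive observer design for visual simultaneous localisation and mapping. *Automatica* 132, 109803, 2021. arXiv:2006.05053.

[2] A. Barrau and S. Bonnabel. An EKF-SLAM algorithm with consistency properties. arXiv:1510.06263.

[3] R. Mahony and T. Hamel. A geometric nonlinear observer for simultaneous localisation and mapping. *IEEE Conference on Decision and Control*, 2017.

[4] F. Le Bras, T. Hamel, R. Mahony and C. Samson. Observer design for position and velocity bias estimation from a single direction output. arXiv:1503.07680.

[5] T. Hamel and C. Samson. Position estimation from direction or range measurements. *Automatica* 82, 137–144, 2017.

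[6] P. Lourenço, P. Batista, P. Oliveira and C. Silvestre. A globally exponentially stable filter for bearing-only simultaneous localization and mapping with monocular vision. *Robotics and Autonomous Systems* 100, 61–77, 2018.

[7] B. Yi, C. Jin, L. Wang, G. Shi and I. R. Manchester. An almost globally convergent observer for visual SLAM without persistent excitation. arXiv:2104.02966.

[8] B. Yi, C. Jin and I. R. Manchester. Globally convergent visual-feature range estimation with biased inertial measurements. arXiv:2112.12325.

[9] M. Boughellaba, A. Tayebi, J. R. Forbes and S. Berkane. Nonlinear observer design for visual-inertial odometry. arXiv:2601.07156.

[10] T. Bouazza, S. Berkane and T. Hamel. A geometric observer for visual-inertial odometry using optical-flow constraints. arXiv:2611.20098.

[11] A. P. Dani, N. R. Fischer and W. E. Dixon. Single camera structure and motion. *IEEE Transactions on Automatic Control* 57(1), 2012.

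[12] O. Tahri, P. Robuffo Giordano and Y. Mezouar. Rotation free active vision. *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 2015.

[13] A. De Luca, G. Oriolo and P. Robuffo Giordano. Feature depth observation for image-based visual servoing: theory and experiments. *International Journal of Robotics Research* 27(10), 1093–1116, 2008.

[14] P. Batista, C. Silvestre and P. Oliveira. Single range aided navigation and source localization: observability and filter design. *Systems & Control Letters* 60(8), 2011.

[15] A. Ansar and K. Daniilidis. Linear pose estimation from points or lines. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25(5), 2003.

[16] G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Transactions on Automatic Control* 22(1), 2–8, 1977.

[17] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

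[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] O. Forster. *Lectures on Riemann Surfaces*. Springer, 1981.
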